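# A sharp worst-case excitation threshold for noisy visual SLAM in feature-rich scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much excitation monocular simultaneous localization and mapping (SLAM) needs when every sensor is noisy. The robot moves in a known bounded region, tracks at least 77 landmarks in general position, and carries either a velocity sensor or an accelerometer with unknown bias and gravity. It also has a gyroscope, or else takes small steps between frames. The sampled measurements are conditionally independent, correct in the mean and of bounded variance, with otherwise unknown laws. Suppose that the $j$-th time window is guaranteed an excitation $\delta_j$, at most a small constant. We prove that the minimax mean square error of the metric map after $J$ windows is of order $\min\{1,1/\sum_{j\le J}\delta_j^2\}$. Thus some observer converges on the whole class if and only if $\sum_j\delta_j^2=\infty$. The rate is attained by an observer of fixed, though very large, dimension that needs no initial guess.

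## I. Introduction

A single camera measures directions only, so a robot must move in order to build a map. How much motion is needed is a basic question in visual SLAM.

Observer theory has given two answers. Most designs with convergence guarantees assume persistency of excitation (PE) or uniform observability [4]–[6]. Yi, Jin, Wang, Shi and Manchester [1] showed that interval excitation (IE) suffices when the measurements are exact. They integrate the velocities in open loop, which turns mapping into the estimation of constant parameters, and then apply dynamic regressor extension and mixing (DREM) [7]. The approach is developed further in [2] and extended to accelerometers in [3]. These convergence proofs assume noise-free data, and [1] leaves the limitations due to gyro noise and bias as future work.

With noise, the open-loop integral drifts and every frame brings a new unknown pose. This is an incidental parameter problem, in which even maximum likelihood need not be consistent [8]. Filters based on linearization have consistency problems of their own [9]. The consistent estimators of [10], [11] let the number of points grow while the views stay fixed, which is the opposite limit. The closest precedent for our question is in linear regression with many weak instruments. There, consistent estimation is possible exactly when the signal strength dominates the square root of the number of instruments [12], [13]. To our knowledge, no such threshold is known for SLAM.

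We establish one for sampled measurements with independent noise, in a bounded workspace with at least 77 tracked landmarks in general position. The precise conditions are Assumptions 1–3. The contributions are as follows.

- **C1** A finite-dimensional observer that converges almost surely to the true metric map, from any initial state and without knowing the noise laws, whenever the guaranteed excitation is not square summable. If the steps between frames are small, it uses no gyroscope and is therefore unaffected by gyro errors.
- **C2** A matching worst-case lower bound for all estimators, valid even with a perfect gyroscope. This gives the minimax rate for every excitation profile below a fixed level. It also shows that IE is insufficient under noise.
- **C3** A sharp relaxation of PE when the timing of the excitation is unknown. The excitation accumulated over $J$ windows, which is of order $J$ under PE, may be as small as $\sqrt{J/\log J}$. The power of the logarithm cannot be improved.

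Section II formulates the problem. Section III constructs the observer and proves both bounds. Section IV gives examples, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, and $a_\times$ for the matrix of $z\mapsto a\times z$. For a unit vector $e$, set $\Pi_e=I-ee^\top$. For $z\in\mathbb R^3$, set $\bar z=\mathrm{col}(z,1)$. For arrays $X,Y$ of equal size, $X\wedge Y$ lists all the differences $X_aY_b-X_bY_a$. A function of several vectors is *multilinear* if it is linear in each of them separately.

A prime marks a candidate value, a hat an estimate, and a tilde a noisy measurement. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the data $n,\mathcal S,M,T$ introduced below.

### B. Kinematic model and visual SLAM problem

At frame $k$ the robot has attitude $R_k\in SO(3)$ and position $x_k$. The landmarks $z_1,\dots,z_n$ are constant. A map is observable only up to a rigid motion, so we attach the world frame to the landmarks and write
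$$z_i=\ell s_i,\qquad x_k=\ell\xi_k,\qquad s_1=0,\quad s_2=(1,0,0),\quad s_3\in\mathbb R\times\mathbb R_{>0}\times\{0\}.$$
We call $S=(s_1,\dots,s_n)$ the *shape* and $\ell>0$ the *scale*. The camera gives the bearings
$$y_{i,k}=R_k^\top e_{i,k},\qquad e_{i,k}=\frac{s_i-\xi_k}{d_{i,k}},\qquad d_{i,k}=|s_i-\xi_k|. \tag{1}$$
With the frame period as the unit of time, the motion sensor gives
$$u_k=R_k^\top(\ell\,D\xi_k-g)+b. \tag{2}$$
We treat two sensors together.

- *Velocity sensor*, a sampled form of the one in [1]. Here $D\xi_k=\xi_{k+1}-\xi_k$ and $b=g=0$. Set $\vartheta=\ell$ and $\Psi_k=D\xi_k$.
- *Accelerometer.* Here $D\xi_k=\xi_{k+1}-2\xi_k+\xi_{k-1}$, and the bias $b$ and gravity $g$ are unknown constants. Set $\vartheta=\mathrm{col}(\ell,b,g)$ and $\Psi_k=[D\xi_k\;\;R_k\;\;{-I}]$.

In both cases
$$R_ku_k=\Psi_k\vartheta. \tag{3}$$
A gyroscope, if present, gives $G_k=R_k^\top R_{k+1}$. The unknown constant parameter is $\theta=(S,\vartheta)$.

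Fix an integer $T\ge7$. *Window* $j$ consists of the frames $(j-1)T+1,\dots,jT$. Its data are the bearings at these frames, together with those $u_k$ and $G_k$ that involve only these frames.

**Definition 1.** The *excitation* $\lambda_j$ of window $j$ is the smallest of all the eigenvalues of the matrices
$$\Phi_{i,j}=\sum_k\Pi_{e_{i,k}}\quad(i=1,\dots,n),\qquad \sum_k\Psi_k^\top\Psi_k,$$
where the sums run over the data of the window.

The matrices $\Phi_{i,j}$ are sampled versions of the Gramians in [1]. PE corresponds to $\inf_j\lambda_j>0$, and IE to $\lambda_j>0$ for some $j$. Note that $\lambda_j\le T$.

**Assumption 1** (*Scene*). We have $n\ge77$, and $S$ belongs to a known compact set $\mathcal S$ of shapes. In each shape of $\mathcal S$, among the first 77 landmarks, no 4 lie on a plane, no 10 on a surface of degree at most two, and no 56 on a surface of degree at most five. For a known $M\ge n$,
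$$1/M\le\ell\le M,\qquad |b|,\,|g|,\,|\xi_k|\le M,\qquad d_{i,k}\ge1/M .$$

The conditions on the shape are generic. We denote the resulting compact parameter set by $\Theta$.

**Assumption 2** (*Rotation*). Either a gyroscope is present, or $|\xi_{k+1}-\xi_k|\le\rho_0$ for all $k$. The constant $\rho_0>0$ is fixed in Lemma 2.

**Assumption 3** (*Noise*). There is a filtration $(\mathcal F_j)$ such that the poses of window $j$ are $\mathcal F_{j-1}$-measurable and its measurements are $\mathcal F_j$-measurable. Conditionally on $\mathcal F_{j-1}$, the measurements $\tilde y_{i,k},\tilde u_k,\tilde G_k$ of the window are mutually independent, have mean square errors at most $M$, and satisfy
$$\mathbb E\,\tilde y_{i,k}=\alpha_{i,k}y_{i,k},\qquad \mathbb E\,\tilde u_k=u_k,\qquad \mathbb E\,\tilde G_k=\alpha_kG_k,$$
with unknown scalars $\alpha_{i,k},\alpha_k\ge1/M$.

The noise need not be small, Gaussian or stationary, and each window may be planned from earlier measurements. The factors $\alpha$ accommodate isotropic noise on the sphere and on $SO(3)$. They also accommodate independent outliers that are uniform on the sphere, and independent missed detections recorded as $0$.

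**Problem 1.** Given a profile $\delta=(\delta_j)$, let $\mathcal T(\delta)$ be the class of all parameters, trajectories and noise laws that satisfy Assumptions 1–3 with $\lambda_j\ge\delta_j$ for every $j$. Determine for which $\delta$ some observer achieves $\hat\theta_J\to\theta$ throughout $\mathcal T(\delta)$, and find the best rate.

## III. Main Results

As in [1], we reduce SLAM to the estimation of a constant parameter. Here the poses are eliminated algebraically, so nothing is integrated in open loop. The elimination yields residuals in which no measurement is ever multiplied by itself.

### A. Key algebraic identities

Let $\mathcal N_1=\{1,\dots,10\}$ and $\mathcal N_2=\{11,\dots,20\}$. Fix a frame and a candidate $\theta'\in\Theta$. For $m=1,2$, let $N_m$ be the $30\times22$ matrix of the linear map
$$(P,d)\in\mathbb R^{3\times4}\times\mathbb R^{10}\ \longmapsto\ (P\bar s_i'-d_iy_i)_{i\in\mathcal N_m}.$$
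This matrix is familiar from camera resectioning [14].

For each choice of 21 rows of $N_m$, let $v_m\in\mathbb R^{22}$ be the vector of their signed maximal minors, which those rows annihilate. Let $P_m=[H_m\;h_m]$ be the $P$-part of $v_m$, with $H_m\in\mathbb R^{3\times3}$. Each entry of $N_mv_m$ is zero or, up to sign, a $22\times22$ minor of $N_m$. Every $y_i$ occupies a single column of $N_m$. Hence $P_m$ and $N_mv_m$ are multilinear in $(y_i)_{i\in\mathcal N_m}$.

With superscripts denoting columns, define
$$q=\tfrac13\mathrm{tr}(H_1^\top H_2),\qquad \mathsf x=-H_1^\top h_2,\qquad \mathsf R=\big[H_1^{(2)}\!\times H_2^{(3)}\;\;\;H_1^{(3)}\!\times H_2^{(1)}\;\;\;H_1^{(1)}\!\times H_2^{(2)}\big]^\top .$$
These are multilinear in $y_1,\dots,y_{20}$. For $R\in SO(3)$ and scalars $\kappa_1,\kappa_2$,
$$P_m=\kappa_mR^\top[I\;\;{-\xi}]\quad(m=1,2)\quad\Longrightarrow\quad(q,\mathsf R,\mathsf x)=\kappa_1\kappa_2\,(1,R,\xi). \tag{4}$$

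The *residual* $r_j(\theta')$ of window $j$ stacks the following quantities, for all data of the window and all choices of rows at each frame:
$$N_1v_1,\qquad N_2v_2,\qquad P_1\wedge P_2,\qquad H_1^\top H_2-qI,\qquad y_i\times P_1\bar s_i'\quad(i>10), \tag{5}$$
$$\Big(\prod_lq_l\Big)\Big[\frac{\mathsf R_k}{q_k}(u_k-b')+g'-\ell'\,D\Big(\frac{\mathsf x}{q}\Big)_k\Big], \tag{6}$$
$$G_k\wedge(\mathsf R_k^\top\mathsf R_{k+1})\qquad\text{(if a gyroscope is present)}. \tag{7}$$
In (6), $l$ runs over the frames appearing in $D\xi_k$, so the denominators cancel.

Each scalar component $r_j^\nu$ is a polynomial in $\theta'$. It involves at most three frames and is multilinear in at most 20 bearings of each. At most one of its landmarks has an index above 20. It is affine in $u_k$, or linear in $G_k$, where these appear. Throughout this subsection, $r_j$ is evaluated on noise-free data.

**Lemma 1.** Under Assumption 1, $r_j(\theta)=0$. Moreover, if $\theta'\in\Theta$ and $\varepsilon=|r_j(\theta')|$ is below a suitable constant, then there are $R_k'\in SO(3)$ and $|\xi_k'|\le C$ such that, within the window,
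$$y_{i,k}\times R_k'^\top(s_i'-\xi_k')=O(\varepsilon),\qquad R_k'(u_k-b')+g'-\ell'D\xi_k'=O(\varepsilon). \tag{8}$$
If a gyroscope is present, then also $R_k'^\top R_{k+1}'=G_k+O(\varepsilon)$.

*Proof.* We first show that $\operatorname{rank}N_m\ge21$ for every candidate. Let $(P,d)\neq0$ be in the kernel, so that $P\ne0$. Suppose $P$ has rank one. Then $P\bar s_i'\neq0$ for at least seven indices, because no four candidate landmarks are coplanar. The corresponding bearings are parallel, so seven true landmarks are collinear, a contradiction. Thus $\operatorname{rank}P\ge2$.

Let $(P^\circ,d^\circ)$ be another kernel vector. The quadratic map $X\mapsto PX\times P^\circ X$ on $\mathbb R^4$ vanishes at ten points $\bar s_i'$, and hence identically. So $P^\circ X=\mu(X)PX$ whenever $PX\ne0$. If $PX$ and $PY$ are independent, evaluation at $X+Y$ gives $\mu(X)=\mu(Y)$. Since $\operatorname{rank}P\ge2$, the function $\mu$ is constant. The kernel therefore has dimension at most one.

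At $\theta'=\theta$ the kernel is spanned by the true camera $R^\top[I\;\;{-\xi}]$ together with the true distances. Every $v_m$ is a multiple of this vector, so (2) and (4) give $r_j(\theta)=0$.

For general $\theta'$, the rank bound and compactness allow us to choose rows with $|v_m|\ge c$ at each frame. From $|N_mv_m|\le\varepsilon$, the $d$-part of $v_m$ is $O(|P_m|+\varepsilon)$. Hence $|P_m|\ge c$. The third and fourth residuals in (5) now give
$$P_2=\mu P_1+O(\varepsilon),\quad c\le|\mu|\le C,\qquad H_1^\top H_1=\tfrac13|H_1|^2I+O(\varepsilon).$$
The first residual gives $y_i\times h_1=O(|H_1|+\varepsilon)$ for $i\le10$. These bearings are not all parallel, uniformly by compactness. So $h_1=O(|H_1|+\varepsilon)$, and therefore $|H_1|\ge c$.

By polar decomposition, $H_1=\kappa_1R'^\top+O(\varepsilon)$ with $R'\in SO(3)$ and $|\kappa_1|\ge c$. Put $\xi'=-R'h_1/\kappa_1$ and $\kappa_2=\mu\kappa_1$. Then $P_m=\kappa_mR'^\top[I\;\;{-\xi'}]+O(\varepsilon)$, and (4)–(6) yield (8). Finally, (7) gives $R_k'^\top R_{k+1}'=\pm G_k+O(\varepsilon)$, and the determinants force the plus sign. ∎

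The next lemma is a global rigidity estimate that remains valid as the motion shrinks to zero. The role of quadrics in two-view uniqueness is classical [15]. What we need is the exact dependence on $\lambda_j$.

**Lemma 2.** There is $\rho_0>0$ such that, under Assumptions 1–2,
$$|r_j(\theta')|^2\ge c\,\lambda_j\,|\theta'-\theta|^2\qquad\text{for all }\theta'\in\Theta. \tag{9}$$

*Proof.* Let $\varepsilon=|r_j(\theta')|$. Since $\Theta$ is bounded, we may assume that $\lambda_j>0$ and that $\eta=\varepsilon/\sqrt{\lambda_j}$ is below any fixed constant. Then $\varepsilon\le\sqrt T\eta$ is small as well. We must prove $\theta'-\theta=O(\eta)$.

Assumption 1 and compactness give the following fact.

> (Q) A polynomial of degree at most two that is $O(\beta)$ at ten of the first 77 points of a shape in $\mathcal S$ has coefficients $O(\beta)$.

Take the poses of Lemma 1 and set $Q_k=R_k'R_k^\top$. By (8),
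$$s_i'-\xi_k'=d_{i,k}'Q_ke_{i,k}+O(\varepsilon)$$
for bounded real numbers $d_{i,k}'$, which may have either sign.

*Step 1: two consecutive frames.* Drop the index $k$ and mark frame $k+1$ by $+$. Translate the true configuration, and move the candidate rigidly, so that $\xi=\xi'=0$ and $Q_k=I$. The fact (Q) is unaffected.

Write $W$ for the new value of $Q_{k+1}$. Write $\xi^+=\rho t$ and $\xi'^+=\rho't'$, with $\rho,\rho'\ge0$ and unit vectors $t,t'$. Then
$$s_i'=d_i'e_i+O(\varepsilon),\qquad s_i'-\rho't'=d_i'^+We_i^++O(\varepsilon). \tag{10}$$
The parallax of landmark $i$ is
$$p_i=|e_i\times e_i^+|=\frac{\rho\,|s_i\times t|}{d_id_i^+}\le C\rho. \tag{11}$$

By (10) and (11), the polynomial map $z\mapsto z\times W^\top(z-\rho't')$ is $O(\rho+\varepsilon)$ at the candidate landmarks. By (Q), so are its coefficients. Only scalar matrices $X$ satisfy $z\times Xz\equiv0$, and $W$ has the eigenvalue 1. Hence
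$$|W-I|+\rho'\le C(\rho+\varepsilon). \tag{12}$$

We claim that, for some real $\sigma$ with $|\sigma|\le C$,
$$W=I+O(\varepsilon),\qquad \rho't'=\sigma\rho t+O(\varepsilon),\qquad p_i\,|s_i'-\sigma s_i|\le C\varepsilon\quad\text{for all }i. \tag{13}$$
If $\rho\le\varepsilon$, this holds with $\sigma=1$ by (11) and (12). Assume then that $\rho>\varepsilon$, so that $\rho'\le C\rho$.

Among the first 77 candidate landmarks, choose ten at distance at least $c$ from both candidate cameras. For these, $|d_i'|,|d_i'^+|\ge c$. Set $E=t'_\times W$. Inserting (10) in the identity $s_i'^\top t'_\times(s_i'-\rho't')=0$ gives $e_i^\top Ee_i^+=O(\varepsilon)$. So $z^\top E(z-\rho t)$ is $O(\varepsilon)$ at ten true landmarks, and (Q) yields
$$E+E^\top=O(\varepsilon),\qquad \rho Et=O(\varepsilon). \tag{14}$$

With a gyroscope, $W=I+O(\varepsilon)$ follows from Lemma 1. Without one, (12) gives $W=\exp(\omega_\times)$ with $|\omega|\le C(\rho_0+\varepsilon)$, and
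$$E+E^\top=\omega t'^\top+t'\omega^\top-2(t'^\top\omega)I+O(|\omega|^2).$$
The part linear in $\omega$ has squared norm $2|\omega|^2+6(t'^\top\omega)^2$. Fix $\rho_0$ so small that this part dominates. Then (14) gives $\omega=O(\varepsilon)$.

In either case, (14) now implies $\rho\,t'\times t=O(\varepsilon)$. The second claim in (13) follows with $\sigma=(\rho'/\rho)\,t^\top t'$. Subtracting the two relations in (10), we obtain
$$d_i'e_i-d_i'^+e_i^+=\sigma(d_ie_i-d_i^+e_i^+)+O(\varepsilon).$$
A cross product with $e_i^+$ gives $p_i|d_i'-\sigma d_i|\le C\varepsilon$, which completes the proof of (13).

Return to the original coordinates, and define the affine map $A_k(z)=\xi_k'+\sigma_kQ_k(z-\xi_k)$. We have shown that
$$Q_{k+1}=Q_k+O(\varepsilon),\qquad \xi_{k+1}'-\xi_k'=\sigma_kQ_k(\xi_{k+1}-\xi_k)+O(\varepsilon),\qquad p_{i,k}\,|s_i'-A_k(s_i)|\le C\varepsilon. \tag{15}$$

*Step 2: one map for the whole window.* Let $A,\sigma,Q$ be the values of $A_k,\sigma_k,Q_k$ at the longest step of the window. Consider any step, of length $\rho_k>0$.

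No three of the first ten landmarks are collinear, so at most two of them lie within a distance $c$ of any given line. By (11), at least six have parallax at least $c\rho_k$ in both step $k$ and the longest step. At these points $A_k-A$ is $O(\varepsilon/\rho_k)$. Any four of them are affinely independent, uniformly over $\mathcal S$, so the coefficients of $A_k-A$ are $O(\varepsilon/\rho_k)$.

We may therefore replace $A_k$ by $A$, and $\sigma_kQ_k$ by $\sigma Q$, in (15). This is trivially allowed when $\rho_k=0$ too.

The quantity $|e\times e'|$ satisfies the triangle inequality on unit vectors. Testing $\Phi_{i,j}$ on the first vector $e_{i,k}$ of the window thus gives
$$\lambda_j\le\lambda_{\min}(\Phi_{i,j})\le T\Big(\sum_kp_{i,k}\Big)^2. \tag{16}$$
It follows that $s_i'=A(s_i)+O(\eta)$ for every $i$.

*Step 3: the metric parameters.* By Step 2, $R_k'=QR_k+O(\varepsilon)$ and $D\xi_k'=\sigma QD\xi_k+O(\varepsilon)$. The second relation in (8) becomes
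$$R_ku_k=\Psi_k\vartheta''+O(\varepsilon),$$
where $\vartheta''=\sigma\ell'$ for the velocity sensor and $\vartheta''=\mathrm{col}(\sigma\ell',b',Q^\top g')$ for the accelerometer. By (3) and Definition 1, $\vartheta''-\vartheta=O(\eta)$. In particular $\sigma>0$.

Both shapes are normalized in the same way. Landmark 1 gives $A(0)=O(\eta)$. Landmark 2 gives $\sigma=1+O(\eta)$ and $Qs_2=s_2+O(\eta)$. Landmark 3 then gives $Q=I+O(\eta)$. Hence $\theta'-\theta=O(\eta)$. ∎

Minimizing $\sum_j|r_j|^2$ on noisy data would square the measurements and introduce an unknown bias. Instead we multiply each residual by an independent *instrument*, a classical device [16]. The difficulty is to find instruments that work along every trajectory, however weakly it is excited. The next lemma shows that 56 further landmarks can reproduce any of our residuals exactly, up to a positive factor.

**Lemma 3.** Let $S\in\mathcal S$, and let $\mathcal B$ consist of 56 of the first 77 indices. There is a polynomial $\chi$ on $\mathbb R^{3\times4}$ with the following property. For every monomial $f$ of degree at most 22, there is a tensor $a_f$ with $|a_f|\le C$ such that
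$$\Big\langle a_f,\ \bigotimes_{i\in\mathcal B}P\bar s_i\Big\rangle=\chi(P)f(P),\qquad \chi(P)\ge c, \tag{17}$$
for all $P=R^\top[I\;\;{-\xi}]$ with $R\in SO(3)$ and $\min_i|s_i-\xi|\ge1/M$.

*Proof.* Quintic forms on $\mathbb R^4$ make up a space of dimension 56. By Assumption 1, for each $i\in\mathcal B$ there is a unique quintic form $L_i$ that equals 1 at $\bar s_i$ and 0 at the other points of $\mathcal B$. Uniqueness of interpolation gives $\sum_iL_i(\bar z)\equiv1$.

Let $\Gamma(P)\in\mathbb R^4$ be the vector of signed $3\times3$ minors of $P=[H\;h]$, with last entry $\det H$, so that $P\Gamma(P)=0$. Define
$$\chi(P)=\sum_{i\in\mathcal B}|P\bar s_i|^2\,L_i(\Gamma(P))^2 .$$
This is a form of degree 32. For the matrices $P$ in the statement we have $\Gamma(P)=\bar\xi$, so $\chi(P)\ge1/(56M^2)$.

On these matrices $|H|^2/3=\det H=1$. Multiplying $f$ by powers of these two forms, of degrees 2 and 3, we may replace it by a form of degree 24. Then $\chi f$ is a form of degree 56.

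We use a result of Conca and Herzog [17, Lemma 3.2]: *if $\mathfrak a_1,\dots,\mathfrak a_d$ are nonzero ideals generated by linear forms in a polynomial ring over an infinite field, then*
$$\mathfrak a_1\cdots\mathfrak a_d=\bigcap_{\emptyset\ne\mathcal J\subseteq\{1,\dots,d\}}\mathfrak a_{\mathcal J}^{\,|\mathcal J|},\qquad \mathfrak a_{\mathcal J}=\sum_{i\in\mathcal J}\mathfrak a_i .$$
For $i\in\mathcal B$, let $\mathfrak a_i$ be generated by the three entries of $P\bar s_i$. Then $\mathfrak a_{\mathcal J}$ is the ideal of the linear space $U_{\mathcal J}=\{P:P\bar s_i=0\text{ for }i\in\mathcal J\}$. We check that $\chi f\in\mathfrak a_{\mathcal J}^{|\mathcal J|}$ in each case.

- If $\mathcal J=\{l\}$, then $\Gamma(P)$ is a multiple of $\bar s_l$ on $U_{\mathcal J}$. Every term of $\chi$ therefore vanishes there.
- If $|\mathcal J|$ is 2 or 3, then $\operatorname{rank}P\le2$ on $U_{\mathcal J}$. So the entries of $\Gamma$ lie in $\mathfrak a_{\mathcal J}$, and $\chi\in\mathfrak a_{\mathcal J}^{10}$.
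- If $|\mathcal J|\ge4$, then $U_{\mathcal J}=\{0\}$, and every form of degree 56 lies in $\mathfrak a_{\mathcal J}^{|\mathcal J|}$.

Hence $\chi f\in\prod_i\mathfrak a_i$. This ideal is generated in degree 56 by the entries of $\bigotimes_iP\bar s_i$, so $a_f$ exists.

It remains to bound $a_f$ uniformly in $S$. The rank of the linear map $a\mapsto\langle a,\bigotimes_iP\bar s_i\rangle$ is lower semicontinuous in $S$. By the cited result, its image consists of the forms of degree 56 that vanish to order $|\mathcal J|$ along $U_{\mathcal J}$ whenever $|\mathcal J|\le3$. These linear conditions vary continuously with $S$, since each $U_{\mathcal J}$ has constant dimension. So the rank is also upper semicontinuous, and hence locally constant. The solution $a_f$ of least norm is then continuous in $S$, and thus bounded on the compact set $\mathcal S$. ∎

### B. Landmark observer

For each component $r^\nu$, choose a set $\mathcal B_\nu\subset\{21,\dots,77\}$ of 56 landmarks that do not appear in it. Its instrument is
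$$\phi_j^\nu=\bigotimes_k\bigotimes_{i\in\mathcal B_\nu}y_{i,k},$$
where $k$ runs over the frames of $r_j^\nu$. Let $\tilde r_j^\nu$ and $\tilde\phi_j^\nu$ be the same expressions evaluated on the measurements. Given deterministic gains $w_j\ge0$, the observer is
$$F_J(\cdot)=F_{J-1}(\cdot)+w_J\,\mathrm{col}_\nu\big(\tilde r_J^\nu(\cdot)\,\tilde\phi_J^\nu\big),\qquad \hat\theta_J\in\arg\min_{\theta'\in\Theta}|F_J(\theta')|, \tag{18}$$
with a measurable choice of the minimizer. Each $F_J$ is a vector polynomial in $\theta'$ of fixed degree. The observer state is its coefficient vector, whose dimension does not depend on $J$.

**Proposition 1** (*Mapping*). Under Assumptions 1–3, there is a vector martingale $Z_J$, with $Z_0$ equal to the initial observer state and $\mathbb E|Z_J-Z_{J-1}|^2\le Cw_J^2$, such that
$$\Big(\sum_{j\le J}w_j\lambda_j\Big)\,|\hat\theta_J-\theta|\le C|Z_J|\qquad\text{for all }J. \tag{19}$$

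*Proof.* In each term of $\tilde r_j^\nu\tilde\phi_j^\nu$, every measurement occurs at most once. By Assumption 3, the coefficients of this polynomial have bounded second moments, and
$$\mathbb E\big[\tilde r_j^\nu(\theta')\tilde\phi_j^\nu\mid\mathcal F_{j-1}\big]=\alpha_j^\nu\,r_j^\nu(\theta')\,\phi_j^\nu .$$
Here $\alpha_j^\nu\ge c$ is the product of the factors $\alpha$ of the measurements involved. Set
$$F_J^*(\theta')=\sum_{j\le J}w_j\,\mathrm{col}_\nu\big(\alpha_j^\nu r_j^\nu(\theta')\phi_j^\nu\big),$$
and let $Z_J$ be the coefficient vector of $F_J-F_J^*$. This is a martingale with the stated properties, and $|F_J-F_J^*|\le C|Z_J|$ on $\Theta$. Since $F_J^*(\theta)=0$ and $|F_J(\hat\theta_J)|\le|F_J(\theta)|$, we obtain
$$|F_J^*(\hat\theta_J)|\le C|Z_J|. \tag{20}$$

We next bound $|F_J^*(\theta')|$ from below, for an arbitrary $\theta'\in\Theta$. Let $P(k)=[H(k)\;h(k)]=R_k^\top[I\;\;{-\xi_k}]$ be the true camera at frame $k$. Then
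$$y_{i,k}=\frac{P(k)\bar s_i}{d_{i,k}},\qquad R_k^\top=H(k),\qquad R_k^\top\xi_k=-h(k),\qquad \xi_l=-H(l)^\top h(l).$$
Thus $u_k$ and $G_k$ are polynomials of degree at most two in each camera. Substitution gives
$$r_j^\nu(\theta')=\kappa_j^\nu\,\psi^\nu(P;\theta',\theta),$$
where $\kappa_j^\nu\in[c,C]$ is a product of inverse distances and $P$ stands for the cameras involved. The polynomial $\psi^\nu$ is the same for all $j$ and has degree at most 22 in each camera.

By Lemma 1, $\psi^\nu(P;\theta,\theta)$ vanishes along the trajectory. After subtracting it, we may assume that the coefficients of $\psi^\nu$, as a polynomial in $P$, are $O(|\theta'-\theta|)$.

Expand $\psi^\nu$ into products of monomials, one for each camera, and apply Lemma 3 to each factor. This gives a tensor $a^\nu$, *the same for all windows*, such that
$$|a^\nu|\le C|\theta'-\theta|,\qquad \langle a^\nu,\phi_j^\nu\rangle=\gamma_j^\nu\,r_j^\nu(\theta'),\qquad\gamma_j^\nu\ge c .$$
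With $a=\mathrm{col}_\nu(a^\nu)$, Lemma 2 yields
$$C|\theta'-\theta|\,|F_J^*(\theta')|\ \ge\ \langle a,F_J^*(\theta')\rangle\ \ge\ c\sum_{j\le J}w_j|r_j(\theta')|^2\ \ge\ c\,|\theta'-\theta|^2\sum_{j\le J}w_j\lambda_j .$$
Taking $\theta'=\hat\theta_J$ and using (20) proves (19). ∎

Two remarks on the design follow.

- **R1** The tensors $a^\nu$ depend on the true map, but they are used only in the proof. The observer needs neither the map nor the noise laws. Windows with $w_j=0$ are never used, so the landmarks may be out of view during them.
- **R2** The state dimension is far too large for implementation, and (18) contains a nonconvex minimization. The construction establishes what can be achieved with a fixed number of states. We make no claim of computational efficiency, and the number 77 has not been optimized.

### C. Pose observer

The current pose is new at every frame, so its error need not tend to zero. It can, however, be kept from accumulating.

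**Proposition 2** (*Localization*). Under Assumption 1, let $\hat\theta\in\Theta$, and let $(\hat R_k,\hat\xi_k)$ minimize $\sum_{i\le10}|\tilde y_{i,k}\times R^\top(\hat s_i-\xi)|^2$ over $R\in SO(3)$ and $|\xi|\le M$. Then
$$|\hat R_k-R_k|+|\hat\ell\hat\xi_k-x_k|\le C\beta,\qquad \beta=|\hat\theta-\theta|+\max_{i\le10}|\tilde y_{i,k}-y_{i,k}| .$$

*Proof.* We may assume $\beta\le1$. The cost is $O(\beta^2)$ at the true pose, and hence at the minimizer. So $(z-\xi_k)\times R_k\hat R_k^\top(z-\hat\xi_k)$ is $O(\beta)$ at $z=s_1,\dots,s_{10}$. The argument leading to (12) gives $|R_k\hat R_k^\top-I|+|\hat\xi_k-\xi_k|\le C\beta$, and the claim follows. ∎

### D. The excitation threshold

Write $V_J=\sum_{j\le J}\delta_j^2$. In this subsection, an *estimator* is any measurable function of all measurements up to frame $JT$, with no limit on memory or computation. The lower bound uses a mixture over random signs, a standard tool in nonparametric testing [18].

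**Proposition 3** (*Limitation*). There is $\bar\delta>0$ such that the following holds for every profile with $0\le\delta_j\le\bar\delta$ and every sequence of estimators $\hat\ell_J$.

1. For each $J$, some element of $\mathcal T(\delta)$ has
$$\mathbb P\big(|\hat\ell_J-\ell|\ge c\min\{1,V_J^{-1/2}\}\big)\ge\tfrac14 .$$
2. If $V_\infty<\infty$, then for some element of $\mathcal T(\delta)$ the estimates $\hat\ell_J$ do not converge to $\ell$ in probability.

Both statements remain true when the shape, the attitudes, $b$ and $g$ are known, and the noise on $y$ and $u$ is additive standard Gaussian.

*Proof.* Fix $S\in\mathcal S$, and take $b=g=0$ and $\ell=1+\tau$ with $\tau\in[0,1]$. Since $(M-1)^3>n$, a volume comparison gives a point $\xi^\circ$ with $|\xi^\circ|\le M-1$ at distance at least 1 from every landmark. Choose a unit vector $v$ that is parallel to no $s_i-\xi^\circ$.

The robot stays at $\xi^\circ$, except in the second frame of each window, when it is at $\xi^\circ+av$ with $|a|\le\min\{1/2,\rho_0\}$. Its attitude is $I$, except in the fifth and sixth frames, when it is a quarter turn about the first and the second coordinate axis, respectively.

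Such a window has excitation at least $c_0a^2$ for a constant $c_0>0$. Indeed, every landmark has parallax at least $c|a|$, and
$$\lambda_{\min}(\Pi_e+\Pi_{e'})=1-|e^\top e'|\ge\tfrac12|e\times e'|^2 .$$
For the velocity sensor, $|\Psi_2|^2=a^2$. For the accelerometer, take a test vector $\zeta=\mathrm{col}(\zeta_1,\zeta_2,\zeta_3)$. The two quarter turns have no common axis, so
$$\sum_{k=4}^6|\Psi_k\zeta|^2\ge c\big(|\zeta_2|^2+|\zeta_3|^2\big).$$
Together with $|a\zeta_1|\le|\Psi_2\zeta|+|\zeta_2|+|\zeta_3|$, this gives the claimed bound.

In window $j$ take $a=\pm\sqrt{\delta_j/c_0}$, with independent fair signs. If $\bar\delta$ is small, every sequence of signs gives an element of $\mathcal T(\delta)$.

The measurements $\tilde y,\tilde u$ at the frames of one window form a Gaussian vector with identity covariance and mean $m_0+\mu(\tau,a)$. Here $\mu$ is smooth and $\mu(\tau,0)=0$, because a robot that does not translate learns nothing about the scale. Different windows are independent.

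Let $X$ be this vector minus $m_0$. After averaging over the sign, its density relative to the standard Gaussian law is
$$p_\tau=\tfrac12\big(\mathcal L(\tau,a)+\mathcal L(\tau,-a)\big),\qquad \mathcal L=\exp\big(\mu^\top X-|\mu|^2/2\big).$$
The derivative $\partial_\tau p_\tau$ is even in $a$ and vanishes at $a=0$. Taylor's formula therefore gives $|\partial_\tau p_\tau|\le Ca^2e^{C|X|}$. Also $p_0\ge ce^{-C|X|}$. With the expectation taken over a standard Gaussian $X$,
$$\chi^2(p_\tau\|p_0)=\mathbb E\,\frac{(p_\tau-p_0)^2}{p_0}\le C\tau^2a^4\le C\tau^2\delta_j^2 . \tag{21}$$

The quantity $1+\chi^2$ is multiplicative over independent windows. So the divergence between the laws of the first $J$ windows is at most $\exp(C\tau^2V_J)-1$. Take $\tau=c\min\{1,V_J^{-1/2}\}$ with $c$ small. The divergence is then at most 1, and the total variation distance is at most $1/2$. Therefore
$$\mathbb P_0\big(|\hat\ell_J-1|\ge\tau/2\big)+\mathbb P_\tau\big(|\hat\ell_J-1-\tau|\ge\tau/2\big)\ge\tfrac12 . \tag{22}$$
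One of the two terms is at least $1/4$. It is an average over the signs, so some fixed sequence of signs proves claim 1.

If $V_\infty<\infty$, a single $\tau>0$ satisfies (22) for all $J$. Suppose $\hat\ell_J$ converged in probability for both scales and all sequences of signs. By dominated convergence the left side of (22) would tend to zero, a contradiction. ∎

The two bounds combine to solve Problem 1.

**Theorem 1.** Under Assumptions 1–3, let $0\le\delta_j\le\bar\delta$ for all $j$.

1. (*Rate*) With the infimum taken over all estimators,
$$c\min\{1,V_J^{-1}\}\ \le\ \inf_{\hat\theta_J}\ \sup_{\mathcal T(\delta)}\ \mathbb E|\hat\theta_J-\theta|^2\ \le\ C\min\{1,V_J^{-1}\}.$$
The observer (18) with $w_j=\delta_j$ and $F_0=0$ attains the upper bound.

2. (*Threshold*) Estimators that converge in probability throughout $\mathcal T(\delta)$ exist if and only if
$$\sum_{j=1}^\infty\delta_j^2=\infty. \tag{23}$$
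In that case, (18) with $w_j=\delta_j$ converges almost surely from every initial state.

3. (*Unknown timing*) If $\delta$ is nonincreasing, both statements remain true when the requirement $\lambda_j\ge\delta_j$ is weakened to $\sum_{j\le J}\lambda_j\ge\sum_{j\le J}\delta_j$ for all $J$.

*Proof.* The lower bound and the necessity of (23) follow from Proposition 3. They carry over to the larger class in statement 3.

Take $w_j=\delta_j$. On $\mathcal T(\delta)$ we have $\sum_{j\le J}w_j\lambda_j\ge V_J$. The same inequality holds on the larger class. There the partial sums $B_j=\sum_{l\le j}(\lambda_l-\delta_l)$ are nonnegative, and summation by parts gives
$$\sum_{j\le J}\delta_j(\lambda_j-\delta_j)=\delta_JB_J+\sum_{j<J}(\delta_j-\delta_{j+1})B_j\ge0. \tag{24}$$

By (19), $V_J|\hat\theta_J-\theta|\le C|Z_J|$. If $F_0=0$, then $\mathbb E|Z_J|^2\le CV_J$. Together with the boundedness of $\Theta$, this gives the upper bound.

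Now assume (23). Summing over the indices with $V_j>0$, we have $\sum_j\delta_j^2/V_j^2<\infty$. The martingale $\sum_j(Z_j-Z_{j-1})/V_j$ is thus bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $Z_J/V_J\to0$, whatever the value of $Z_0$. ∎

One fixed choice of gains already comes very close to the threshold.

**Corollary 1.** Under Assumptions 1–3, let $\Lambda_J=\sum_{j\le J}\lambda_j$. With $w_j=[(j+2)\log(j+2)]^{-1/2}$, the observer (18) converges almost surely on the event
$$\liminf_{J\to\infty}\frac{\Lambda_J}{\sqrt{J/\log J}}>0 .$$
For every $p>1/2$, no sequence of estimators converges in probability in all cases in which $\Lambda_J\ge\sqrt J/(\log J)^p$ for large $J$.

*Proof.* We have $\sum_{j\le J}w_j\sim2\sqrt{J/\log J}$. On the stated event there are therefore $\kappa,K>0$, possibly random, such that $\Lambda_J\ge\kappa\sum_{j\le J}w_j-K$ for all $J$. Summation by parts, as in (24), gives
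$$\sum_{j\le J}w_j\lambda_j\ge\kappa\sum_{j\le J}w_j^2-Kw_1 .$$
Since $\sum_jw_j^2=\infty$, the martingale argument above and (19) prove convergence.

For the second claim, choose $p'\in(1/2,p)$ and apply Proposition 3 to $\delta_j=\bar\delta\,(j+2)^{-1/2}(\log(j+2))^{-p'}$. This profile is square summable, and its partial sums eventually exceed $\sqrt J/(\log J)^p$. ∎

We close the section with two further remarks.

- **R3** The two largest eigenvalues of $\Phi_{i,j}$ lie in $[T/2,T]$. By (11) and (16), for the velocity sensor $\lambda_j$ is therefore comparable to $\min_i\det\Phi_{i,j}$. This determinant is the windowed version of the DREM regressor $\Delta_i$ in [1]. So (23) has the form of the condition $\Delta\notin\mathcal L_2$ of [7]. In [7] it is the convergence condition of one noise-free algorithm. Under noise it becomes the worst-case limit for every algorithm.
- **R4** The square in (23) is the cost of not knowing the motion. If the signs in Proposition 3 were revealed, the divergence in (21) would be of order $\tau^2\delta_j$. The necessity of (23) concerns the class $\mathcal T(\delta)$, so additional knowledge of the trajectory may permit weaker excitation.

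## IV. Examples

Consider a robot that settles at a work station while a residual oscillation, of unknown phase, dies out. An amplitude of order $j^{-p}$ in window $j$ corresponds to the profile $\delta_j=\bar\delta j^{-2p}$. Under Assumptions 1–3, Theorem 1 gives the following orders for the minimax root mean square error.

| Motion | Guaranteed total excitation | Minimax error |
|---|---|---|
| $p=0$ (PE) | $J$ | $J^{-1/2}$ |
| $0<p<1/4$ | $J^{1-2p}$ | $J^{2p-1/2}$ |
| $p=1/4$ | $\sqrt J$ | $(\log J)^{-1/2}$ |
| $1/4<p\le1/2$ | unbounded | bounded away from zero |
| The robot may stop (IE) | bounded | bounded away from zero |

The fourth row shows that an unbounded amount of excitation can still be too little. The last row includes a robot that stops after a finite time, as in the simulations of [1]. On that class, no redesign of the observer can remove the residual error caused by noise.

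## V. Conclusion

We have determined the excitation that monocular SLAM needs in the worst case, for bounded scenes with at least 77 landmarks in general position and independent sensor noise. The result holds with a velocity sensor or a biased accelerometer, and with either a gyroscope or small steps. A convergent observer exists exactly when the guaranteed window excitations are not square summable, and their sum of squares sets the optimal rate. The upper bound rests on multilinear residuals, a rigidity estimate that survives vanishing motion, and the use of landmarks as exact instruments for one another. Attaining the same rate with a computationally efficient observer, and allowing tracking errors that are correlated in time, remain open.
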